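# Sharp Predictive Value Bias Bounds

Claude

*Autonomous unpublished manuscript*

### Abstract

The positive predictive value (ppv) of a scoring function at positive rate $\alpha=k/n$ is usually estimated by the fraction of positives among the top $k$ of $n$ test examples. Vemuri and Srebro bounded the bias of this estimate by $O(\sqrt n/k)$. We determine how far the bias can be reduced by any estimator. The smallest distribution-free bias is exactly $\frac12\tan(\frac{\pi}{2n+2})\sqrt{(1-\alpha)/\alpha}$ at $n$ explicit values of $\alpha$, and is asymptotic to this expression at every $k/n$. For $\alpha\le1/2$, an estimator with variance at most $V/k$ can at best have bias $(\frac\pi4+o(1))\sqrt{(1-\alpha)/(k\log V)}$ when $1\ll\log V\ll k$. The same formula with $V=m$ is the minimax error of combining $m$ independent empirical predictive value curves. In both problems we find the order of magnitude for all parameter values. The lower bounds come from distributions with opposite labels whose empirical curves have identical, or exponentially close, laws.

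## 1 Introduction

A classifier that flags the highest-scoring fraction $\alpha$ of a population is often judged by how many of its flags are correct. For a labeled example $(\boldsymbol x,\boldsymbol y)\in\mathcal X\times\{0,1\}$ and a scoring function $f$ with upper $\alpha$-quantile $q_f(\alpha)$, the *positive* and *negative predictive values* are
$$\mathrm{ppv}(f,\alpha)=\mathbb P\{\boldsymbol y=1\mid f(\boldsymbol x)>q_f(\alpha)\},\qquad \mathrm{npv}(f,\alpha)=\mathbb P\{\boldsymbol y=0\mid f(\boldsymbol x)\le q_f(\alpha)\}.$$
The empirical ppv at $\alpha=k/n$, also called precision at $k$, is biased because its threshold depends on the sample. Vemuri and Srebro [1, Lemma 1] bound the bias by $\frac n{2k}\sqrt{\pi/(2(n-1))}$, and this term enters both of their confidence bands. Bias also matters in its own right, since it is the error that remains when results are averaged over sites or mini-batches.

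*We find the smallest worst-case bias of any estimator, and the variance that must be paid to approach it. We also show that no method of combining $m$ empirical curves can gain more than a factor of order $\sqrt{\log m}$ over a single curve, for $\alpha\le1/2$.* All three answers have the form
$$\Big(\frac\pi4+o(1)\Big)\sqrt{\frac{1-\alpha}{kL}}.$$
Here $L=n$ for unrestricted estimators, $L=\log V$ for estimators with variance at most $V/k$, and $L=\log m$ for $m$ curves. The last two statements hold for $\alpha\le1/2$ and $1\ll L\ll k$.

Figure 1 shows the obstruction when $n=2$. The two distributions give opposite labels to every instance, yet the labels of a test set, sorted by score, have the same law under both.

| | Top quarter | Middle half | Bottom quarter | $\mathrm{ppv}(f,1/4)$ |
|---|---|---|---|---|
| First distribution | $+$ | $-$ | $+$ | 1 |
| Second distribution | $-$ | $+$ | $-$ | 0 |

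*Figure 1: Under either distribution, each of the four sorted label pairs has probability $1/4$.*

Asymptotic theory for empirical quantities of this kind is developed in [2, 3]. Lower bounds on bias-variance trade-offs in general are studied in [4, 5], and we use a change-of-expectation inequality of the type found in [5]. The usual route to such bounds for a nonsmooth functional is polynomial approximation and moment matching [6]. It yields rates depending on $\min\{n,\log m\}$ when each of $m$ units has its own latent success probability and is observed $n$ times [7, 8].

That route gives part of our first result. If the positives are exactly the top fraction $t$ of the population, then the ppv is $\min\{t,\alpha\}/\alpha$, and Bernstein's theorem on approximating $|x|$ leads to a bias of order $1/n$ at fixed $\alpha$. This submodel does not give the right constant. It also says nothing about the logarithmic rate for $m$ curves, because pooled counts estimate $t$ at the parametric rate. *Our curves all come from one distribution, and their law depends nonlinearly on it, so we need two fixed distributions that fool every statistic of the sorted labels.*

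We use two constructions. The first alternates the label at Chebyshev points. These are the pulse times of Uhrig's dynamical decoupling scheme in quantum control [9]. The integral identity behind Lemma 2, and the idea of its proof, are due to Yang and Liu [10]. The law of the sorted labels is also a normalized level of the signature of a monotone path [11], and a related reflected pair of paths gives lower bounds for signature inversion in [12].

The second construction allows much longer blocks, at the cost of an exponentially small difference between the two laws. It turns the exchange of labels into a half-period shift of a location parameter, and then moves that parameter into the complex plane. Hiding a parity under a smooth envelope is an old idea, familiar from Poincaré's analysis of roulette, and it appears in trace reconstruction in [13]. To our knowledge, this construction and Theorems 1–3 are new.

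**Organization** Section 2 defines the problems and reduces them to sorted labels. Section 3 determines the smallest bias. Section 4 treats the bias-variance trade-off, and Section 5 treats pooled curves. Section 6 concludes. The lemmas are proved in the appendices.

## 2 Setup

Fix $f:\mathcal X\to\mathbb R$. As in [1], we consider the set $\mathcal P$ of distributions under which $f(\boldsymbol x)$ has no atoms, and we assume that $\mathcal P$ is nonempty. If $\mu$ is the marginal on $\mathcal X$, then the population rank $\boldsymbol u=\mu\{x:f(x)>f(\boldsymbol x)\}$ is uniform on $[0,1]$. We call $\eta(u)=\mathbb P\{\boldsymbol y=1\mid\boldsymbol u=u\}$ the *profile*. Every measurable $\eta:[0,1]\to[0,1]$ occurs, and
$$\mathrm{ppv}(f,\alpha)=\frac1\alpha\int_0^\alpha\eta(u)\,du .$$
We state results for ppv only. Replacing $(f,\boldsymbol y,\alpha)$ by $(-f,1-\boldsymbol y,1-\alpha)$ gives the results for npv.

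Given $n$ i.i.d. examples, the *list* $Y=(Y_1,\dots,Y_n)$ consists of their labels in order of decreasing score. Its law is
$$W_\eta^n(y)=n!\int_{0<u_1<\dots<u_n<1}\prod_{j=1}^n\eta(u_j)^{y_j}(1-\eta(u_j))^{1-y_j}\,du.\tag{1}$$
With $S_j=Y_1+\dots+Y_j$, the empirical ppv at $\alpha=k/n$ is $S_k/k$. The list carries the same information as the pair of empirical ppv and npv curves.

An *estimator* $T$ is any real function of the full sample, including the instances, that is integrable under every $P\in\mathcal P$. Define
$$B(n,\alpha,V)=\inf\Big\{\sup_{P\in\mathcal P}\big|\mathbf E_PT-\mathrm{ppv}(f,\alpha)\big|\ :\ \sup_{P\in\mathcal P}\mathrm{Var}_PT\le\frac V{\alpha n}\Big\},$$
and let $B(n,\alpha)=B(n,\alpha,\infty)$. Throughout,
$$v=\alpha(1-\alpha),\qquad K=nv,\qquad \rho=\sqrt{\frac{1-\alpha}{\alpha n}}.$$
The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

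**Lemma 1** : *The value of $B(n,\alpha,V)$ is unchanged if $T$ is required to be a function of the list.*

*Proof.* See Appendix B. $\square$

Our upper bounds use linear functions of the list. Write a polynomial $p$ of degree less than $n$ in the Bernstein basis, and define
$$p(u)=\sum_{j=1}^nw_j\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j},\qquad T_p=\frac12+\frac1{\alpha n}\sum_{j=1}^nw_j\Big(Y_j-\frac12\Big).$$
The $j$-th uniform order statistic has density $n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}$, so
$$\big|\mathbf ET_p-\mathrm{ppv}(f,\alpha)\big|=\frac1\alpha\Big|\int_0^1\Big(\eta-\frac12\Big)(p-\mathbf 1_{[0,\alpha]})\Big|\le\frac1{2\alpha}\int_0^1|p-\mathbf 1_{[0,\alpha]}|.\tag{2}$$

**Example** The empirical ppv is $T_p$ with $w_j=\mathbf 1\{j\le k\}$. Here $p(u)=\mathbb P\{\beta>u\}$ for $\beta\sim\mathrm{Beta}(k,n-k)$, so the last integral in (2) is $\mathbf E|\beta-\alpha|\le\sqrt{v/n}$.

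For the variance, note that resampling one example changes $S_j$ by at most one, and only if that example is in the top $j$ before or after. This has probability at most $2j/n$, so the Efron–Stein inequality gives $\mathrm{Var}\,S_j\le j$. Therefore
$$\big|\mathbf E[S_k/k]-\mathrm{ppv}(f,k/n)\big|\le\rho/2,\qquad\mathrm{Var}(S_k/k)\le1/k.\tag{3}$$
In particular, the empirical ppv meets the variance constraint with $V=1$.

## 3 Exact bias bound

We first ask how small the bias can be when variance is ignored. The following lemma extends Figure 1 to every sample size. The parameter $\gamma$, which confines the construction to the top of the ranking, will be used in Section 4.

**Lemma 2** : *Let $N\ge2$ and $0<\alpha<\gamma\le1$. There are $\{0,1\}$-valued profiles $\eta_\pm$, with equal integrals over $[0,1]$, such that*
$$\mathrm{TV}(W^n_{\eta_+},W^n_{\eta_-})\le\mathbb P\{\mathrm{Bin}(n,\gamma)\ge N\}\quad\textit{for all }n,$$
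$$\Big|\int_0^\alpha(\eta_+-\eta_-)\Big|\ge\tan\Big(\frac\pi{2N}\Big)\Big(\sqrt{\alpha(\gamma-\alpha)}-\frac{\pi\gamma}{2N}\Big).$$
*If $\alpha=\gamma\sin^2(j\pi/2N)$ for an integer $j$, the term $\pi\gamma/2N$ can be dropped.*

*Proof.* See Appendix C. $\square$

By (2), the matching upper bound is a problem of $L^1$ approximation. This is a classical subject going back to Markov (see [14]), and we derive the form we need from Favard's inequality.

**Lemma 3** : *For every integer $D\ge1$ and every $\alpha\in(0,1)$, there is a polynomial $p_D$ of degree less than $D$ with*
$$\int_0^1|p_D-\mathbf 1_{[0,\alpha]}|\le\tan\Big(\frac\pi{2D+2}\Big)\sqrt v .$$

*Proof.* See Appendix D. $\square$

**Theorem 1** : *For all $n\ge1$ and $\alpha\in(0,1)$,*
$$\frac1{2\alpha}\tan\Big(\frac\pi{2n+2}\Big)\Big(\sqrt v-\frac\pi{2n+2}\Big)\ \le\ B(n,\alpha)\ \le\ \frac12\tan\Big(\frac\pi{2n+2}\Big)\sqrt{\frac{1-\alpha}\alpha}.$$
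*The upper bound is an equality when $\alpha=\sin^2\frac{j\pi}{2n+2}$ for $j=1,\dots,n$. Uniformly over $\alpha=k/n$ with $1\le k\le n-1$,*
$$B(n,\alpha)=\Big(\frac\pi4+O(n^{-1/2})\Big)\sqrt{\frac{1-\alpha}{kn}}.$$

*Proof.* The upper bound follows from (2) and Lemma 3 with $D=n$. For the lower bound, take $N=n+1$ and $\gamma=1$ in Lemma 2. A function of the list has the same mean under both profiles, so under one of them its bias is at least half the difference between their ppv values. Lemma 1 extends this to all estimators. The final formula follows from $v\ge(n-1)/n^2$. $\square$

The bias bound of [1] can thus be improved by a factor of order $\sqrt{n/v}$, and by no more. At the $n$ listed levels, a linear function of the labels is exactly optimal among all estimators.

## 4 Bias-variance bound

Theorem 1 places no limit on variance. To account for variance, we need profiles whose lists are exponentially close in law and whose predictive values are farther apart. In this section and the next, $\alpha=k/n$ with $1\le k\le n-1$, and $H$ is the Hellinger distance (Appendix A).

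**Lemma 4** : *For every $\ell\ge16$ there are profiles $\eta_\pm$ with $H(W^n_{\eta_+},W^n_{\eta_-})\le5e^{-\ell/2}$ whose ppv values at $\alpha$ differ by*
$$\Delta\ge\frac{c\rho}{\sqrt{\min\{n,\ell\}}}.$$
*If $\ell\le K$, one can take $\eta_+$ to be $\{0,1\}$-valued, $\eta_-=1-\eta_+$, and*
$$\Delta\ge\frac\pi2\,\frac\rho{\sqrt\ell}\Big(4^{-(\ell/K)^{1/3}}-\frac\pi{2\ell}\Big).$$

*Proof.* See Appendix E. $\square$

For the upper bound we lower the degree in Lemma 3. The variance estimate must not lose any power of $n$, since we allow $V$ to grow arbitrarily slowly.

**Lemma 5** : *Let $\sqrt n\le D\le n/2$ and $\lambda=D^2/n$. Under every profile,*
$$\mathrm{sd}(T_{p_D})\le\frac1{2\sqrt n}+C\rho\,\lambda^{3/2}\exp\Big(\frac\lambda2+\frac{4\lambda^2}n\Big).$$

*Proof.* See Appendix F. $\square$

**Theorem 2** : *Let $V\ge1$ and $L=\log\frac{eV}{1-\alpha}$. Then*
$$B(n,\alpha,V)\asymp\sqrt{\frac{1-\alpha}{k\min\{n,L\}}}.$$
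*Along any sequence with $L\to\infty$ and $L=o(K)$,*
$$B(n,\alpha,V)=\Big(\frac\pi4+o(1)\Big)\sqrt{\frac{1-\alpha}{kL}}.$$

*Proof.* The permitted standard deviation is $s=\sqrt{V/k}=\rho e^{(L-1)/2}$.

*Upper bounds.* If $\min\{n,L\}$ is below a universal constant, use (3). Otherwise take $D=\lfloor\frac12\sqrt{n\min\{n,L\}}\rfloor$. Then $\lambda\le\min\{n,L\}/4$, so the exponent in Lemma 5 is at most $3L/8$, and
$$\mathrm{sd}(T_{p_D})\le\frac1{2\sqrt n}+\frac{\rho\,e^{(L-1)/2}}{2L}.\tag{4}$$
This is at most $s$. By (2) and Lemma 3, the bias is at most
$$\frac{\rho\sqrt n}2\tan\frac\pi{2D+2},\tag{5}$$
which has the required order. If $L\to\infty$ and $L=o(n)$, then for each fixed $\epsilon\in(0,1)$, (4) eventually holds with $D=\lfloor\sqrt{(1-\epsilon)nL}\rfloor$. Substituting in (5) and letting $\epsilon\to0$ gives the constant $\pi/4$.

*Lower bounds.* By Lemma 1, let $T$ be a function of the list. Apply Lemma 4 with
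$$\ell=L+2\log L+C_0,\tag{6}$$
where $C_0\ge16$ is a constant. By (7) in Appendix A, the two means of $T$ differ by at most $20e^{-\ell/2}s\le20e^{-C_0/2}\rho/L$. Hence
$$2B(n,\alpha,V)\ge\Delta-20e^{-C_0/2}\rho/L.$$
Since $\ell\le(3+C_0)L$, a large universal $C_0$ makes the subtracted term at most $\Delta/2$. This gives the order. If $L\to\infty$ and $L=o(K)$, then $\ell\sim L$ and $\Delta\ge(\pi/2-o(1))\rho/\sqrt L$, which gives the constant. $\square$

**Corollary 1** : *Let $\alpha\le1/2$ and $k\to\infty$. Every estimator with worst-case variance $O(1/k)$ has worst-case bias $\Omega(k^{-1/2})$. Every estimator with values in $[0,1]$ has worst-case bias at least $(\frac\pi4-o(1))\sqrt{(1-\alpha)/(k\log k)}$.*

*Proof.* Take $V=O(1)$ and $V=k$ in Theorem 2. $\square$

At a fixed positive rate, the order of the bias bound in [1] is therefore optimal among estimators with variance $O(1/n)$. Dividing the bias by a large factor $A$ multiplies the variance by $\exp(\Theta(A^2))$, until the order of the floor in Theorem 1 is reached.

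## 5 Pooling bound

Suppose that $m$ sites draw independent test sets of size $n$ from the same distribution, and that each reports its complete empirical ppv and npv curves. Equivalently, we observe $m$ independent lists with law $W_\eta^n$. Let $R(n,\alpha,m)$ be the minimax root mean squared error for estimating $\mathrm{ppv}(f,\alpha)$ from these lists, over all procedures and all profiles.

**Theorem 3** : *For every $m\ge1$,*
$$R(n,\alpha,m)\asymp\sqrt{\frac{1-\alpha}{k\min\{n,\log(em)\}}}+\frac1{\sqrt{km}}.$$
*If $\alpha$ is bounded away from $1$, $m\to\infty$ and $\log m=o(k)$, then*
$$R(n,\alpha,m)=\Big(\frac\pi4+o(1)\Big)\sqrt{\frac{1-\alpha}{k\log m}}.$$

*Proof.* Put $L=\log(em)$. For the upper bounds, average one of the estimators from the proof of Theorem 2 over the $m$ lists. When $\min\{n,L\}$ is bounded, (3) gives error at most $\rho/2+1/\sqrt{km}$. Otherwise the bias is at most (5), and by (4) the standard deviation is at most $1/(2\sqrt{nm})+\rho/(2L)$. Both upper bounds follow.

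For the lower bounds, apply Lemma 4 with (6). The two laws of the $m$ lists are within total variation $5\sqrt m\,e^{-\ell/2}\le5e^{-C_0/2}/L$. Le Cam's inequality gives
$$R(n,\alpha,m)\ge\frac\Delta2\big(1-5e^{-C_0/2}/L\big),$$
which proves the first term and the sharp constant.

For the second term, compare the profiles $\frac12\pm\epsilon\mathbf 1_{[0,\alpha]}$ with $\epsilon=1/(8\sqrt{km})$. Even the complete collections of $nm$ pairs $(\boldsymbol u,\boldsymbol y)$ have squared Hellinger distance at most $8nm\alpha\epsilon^2=1/8$. Le Cam's inequality gives $R\ge\epsilon/2$. $\square$

If the sites shared their raw scores, (3) would give error $O(1/\sqrt{km})$. For $\alpha\le1/2$, sharing only curves replaces $m$ by $\min\{n,\log(em)\}$. Moreover, the lower bounds of Theorem 1 apply to $R(n,\alpha,m)$ for every $m$, since the two laws used there coincide.

## 6 Conclusion

The bias of an empirical predictive value can be reduced to the floor in Theorem 1, and Theorem 2 shows that the cost in variance is exponential. Theorem 3 shows that the same obstruction limits every method of combining empirical curves. In each case, a weighted count of the sorted labels matches a lower bound that holds for all procedures.

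Two constants remain undetermined. For finite $V$ or $m$ with $L$ of order $K$ or larger, we know the answers only up to universal factors. Away from the $n$ special levels, we have only the two-sided bound of Theorem 1. All of our lower bounds are worst-case statements, and they do not exclude faster rates under smoothness assumptions on the profile.

## A. Useful inequalities

**Hellinger distance.** Let $H(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$, with an integral in place of the sum for densities. We use the standard bounds
$$\mathrm{TV}\le H,\qquad H^2\le2\,\mathrm{TV},\qquad H(P,Q)^2\le\sum\frac{(P-Q)^2}Q,\qquad H(P^m,Q^m)^2\le mH(P,Q)^2.$$
If $T$ has standard deviation at most $s$ under both laws and $H\le1/2$, then
$$|\mathbf E_PT-\mathbf E_QT|\le4Hs.\tag{7}$$
To see this, let $d$ be the left side and $t$ the midpoint of the two means. Cauchy–Schwarz applied to $\sum(T-t)(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ gives $d\le H(2s+d)$.

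**Theorem (Le Cam's Inequality)** : *For real $a,b$ and any statistic $T$, we have $\mathbf E_P|T-a|+\mathbf E_Q|T-b|\ge|a-b|(1-\mathrm{TV}(P,Q))$.*

**Theorem (Efron–Stein Inequality)** : *If $Z$ is a function of independent variables, and $Z^{(j)}$ is obtained by resampling the $j$-th, then $\mathrm{Var}\,Z\le\frac12\sum_j\mathbf E(Z-Z^{(j)})^2$.*

**Theorem (Favard's Inequality; see [14, Chapter 7])** : *Let $h$ be $2\pi$-periodic, bounded in absolute value by $1$, and orthogonal to all trigonometric polynomials of degree less than $N$. For $r\ge1$, its mean-zero periodic antiderivative of order $2r$ satisfies*
$$\|h^{(-2r)}\|_\infty\le\mathcal K_{2r}N^{-2r},\qquad\mathcal K_{2r}=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^{2r+1}}.$$

The partial fraction expansion of the secant gives $\sum_{r\ge1}\mathcal K_{2r}z^{2r}=\sec(\pi z/2)-1$ for $|z|<1$.

**Trigonometric polynomials.** Let $\|\cdot\|_1$ be the unnormalized $L^1$ norm over a period. If $A$ has degree at most $D$ and $t$ is real, then
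$$\|A'\|_1\le D\|A\|_1,\qquad\|A\|_\infty\le\frac{2D+1}{2\pi}\|A\|_1,\qquad\|A(\cdot+it)\|_1\le e^{D|t|}\|A\|_1.\tag{8}$$
The first is Bernstein's inequality [14, Chapter 4]. The second follows by bounding each Fourier coefficient. The third follows because the integral means of an algebraic polynomial on circles increase with the radius.

## B. Proof of Lemma 1

We use Ramsey's theorem to obtain order invariance, a device familiar from [15]. Let $T$ have worst-case bias $b<\infty$. Averaging over permutations of the sample preserves its mean and does not increase its variance, so assume that $T$ is symmetric.

Fix a marginal with atomless scores, and choose disjoint score intervals $I_1>I_2>\cdots$ of positive probability. Let $\mu_j$ be the marginal conditioned on $f(\boldsymbol x)\in I_j$, and put $P_{(j,y)}=\mu_j\otimes\delta_y$. For $z\in(\mathbb N\times\{0,1\})^n$, define
$$t(z)=\int T\,d(P_{z_1}\otimes\dots\otimes P_{z_n}).$$
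For nonempty $A\subseteq[n]$, let $P_A=|A|^{-1}\sum_{r\in A}P_{z_r}\in\mathcal P$. The integral exists because the product measure is at most $n^nP_{[n]}^n$. By polarization,
$$t(z)=\frac1{n!}\sum_{\emptyset\ne A\subseteq[n]}(-1)^{n-|A|}|A|^n\,\mathbf E_{P_A}T.$$
Since $|\mathbf E_{P_A}T|\le1+b$, the function $t$ is bounded.

Fix $M\ge n$. Color each set $\{j_1<\dots<j_n\}$ by the vector $\big(t((j_1,y_1),\dots,(j_n,y_n))\big)_{y\in\{0,1\}^n}$, rounded to multiples of $1/M$. There are finitely many colors. By Ramsey's theorem, there are $J_1<\dots<J_M$ whose $n$-element subsets all have the same color $t_M:\{0,1\}^n\to\mathbb R$. Pass to a subsequence along which $t_M\to t_\infty$.

Given any profile $\eta$, draw $(\boldsymbol u,\boldsymbol y)$ with that profile, and then draw $\boldsymbol x\sim\mu_{J_{\lceil M\boldsymbol u\rceil}}$. The resulting law $P^{(M)}$ of $(\boldsymbol x,\boldsymbol y)$ lies in $\mathcal P$. Its profile is $\eta$ averaged over $M$ equal cells, so its ppv tends to that of $\eta$.

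Consider the conditional expectation of $T$ given the $n$ pairs $(\boldsymbol u_r,\boldsymbol y_r)$. It is a value of $t$, so it is uniformly bounded. Unless two of the $\boldsymbol u_r$ share a cell, which has probability at most $n^2/M$, it is within $1/M$ of $t_M(Y)$, where $Y\sim W_\eta^n$ is sorted by the $\boldsymbol u_r$. Its mean and variance therefore tend to those of $t_\infty(Y)$.

That mean equals $\mathbf E_{P^{(M)}}T$, and that variance is at most $\mathrm{Var}_{P^{(M)}}T$. Thus $t_\infty$ has worst-case bias and variance no larger than those of $T$. $\square$

## C. Proof of Lemma 2

Write $u=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, so that $du=\frac12\sin\theta\,d\theta$. Put $s(\theta)=\mathrm{sign}\sin N\theta$ and $\sigma(u)=s(\theta)$.

*The profiles $(1\pm\sigma)/2$ give the same law to lists of any length $n<N$.* After expanding the product in (1), it suffices to show that
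$$\int_{0<u_1<\dots<u_n<1}\prod_{r=1}^n\sigma(u_r)^{e_r}\,du=0$$
whenever $e\in\{0,1\}^n$ has odd sum. This is the identity of Yang and Liu [10], and we include a proof. The integral equals $I_n(\pi)$, where $I_0=1$ and
$$I_r(\theta)=\frac12\int_0^\theta I_{r-1}(\varphi)\,s(\varphi)^{e_r}\sin\varphi\,d\varphi\qquad(\theta\in\mathbb R).$$
Let $E_r=e_1+\dots+e_r$. We claim that for $r\le n$ the function $I_r$ is $2\pi$-periodic, satisfies $I_r(-\theta)=(-1)^{E_r}I_r(\theta)$, and has all its frequencies in
$$\Lambda_r=E_rN+2N\mathbb Z+\{-r,\dots,r\}.$$
The function $s$ is odd, with frequencies in $N+2N\mathbb Z$. By induction, the integrand defining $I_r$ has parity $(-1)^{E_r+1}$ and frequencies in $\Lambda_r$.

- If $E_r$ is even, the integrand is odd and has mean zero. Then $I_r$ is periodic and even, and its constant term is allowed because $0\in\Lambda_r$.
- If $E_r$ is odd, the integrand is even. It has mean zero because $r<N$ implies $0\notin\Lambda_r$. Then $I_r$ is periodic and odd, so it has no constant term.

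This proves the claim. A continuous, odd, $2\pi$-periodic function vanishes at $\pi$, so $I_n(\pi)=0$.

*The partial integrals.* Let $\theta_j=j\pi/N$ and $\tau=\tan(\pi/2N)$. The identity $\cos\theta_{j-1}-\cos\theta_j=\tau(\sin\theta_{j-1}+\sin\theta_j)$ gives, by telescoping,
$$\int_0^{\sin^2(\theta_j/2)}\sigma(u)\,du=(-1)^{j-1}\frac\tau2\sin\theta_j.\tag{9}$$
In particular, $\int_0^1\sigma=0$.

*Rescaling.* Write $\alpha=\gamma\sin^2(a/2)$ with $a\in(0,\pi)$. Take the first $\theta_j\ge a$, and set $\gamma'=\alpha/\sin^2(\theta_j/2)\le\gamma$. Define $\eta_\pm(u)=(1\pm\sigma(u/\gamma'))/2$ on $[0,\gamma']$ and $\eta_\pm=0$ elsewhere. Values at the finitely many switching points are immaterial.

The two profiles have equal integrals. Conditionally on exactly $r<N$ ranks falling in $[0,\gamma']$, their lists have the same law. This proves the total variation bound. By (9),
$$\Big|\int_0^\alpha(\eta_+-\eta_-)\Big|=\tau\alpha\cot(\theta_j/2).$$
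The function $\alpha\cot(\theta/2)$ equals $\sqrt{\alpha(\gamma-\alpha)}$ at $a$, and its derivative is at least $-\gamma/2$ on $[a,\pi]$. Since $\theta_j-a\le\pi/N$, the stated bound follows. There is no loss when $a=\theta_j$. $\square$

## D. Proof of Lemma 3

Put $N=D+1$ and $\delta=\pi/2N$. Write $\alpha=\sin^2(a/2)$ with $a\in(0,\pi)$, so that $\sin a=2\sqrt v$. The best approximation is attained, and by duality its error is the supremum of $\int_0^\alpha\sigma$ over all $|\sigma|\le1$ orthogonal to the polynomials of degree less than $D$.

Given such a $\sigma$, let $h$ be the odd $2\pi$-periodic function equal to $\sigma(\sin^2(\theta/2))$ on $(0,\pi)$. Since $\sin j\theta/\sin\theta$ is a polynomial of degree $j-1$ in $\sin^2(\theta/2)$, the function $h$ is orthogonal to all trigonometric polynomials of degree less than $N$. We must show that
$$\Big|\int_0^ah(\theta)\sin\theta\,d\theta\Big|\le\tan\delta\,\sin a.\tag{10}$$
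If $a\le\delta$, the left side is at most $1-\cos a=\tan(a/2)\sin a$. The case $a\ge\pi-\delta$ is symmetric, because the integral over $[0,\pi]$ vanishes. So assume that $\delta<a<\pi-\delta$.

Let $\Phi=\sum_{r\ge1}(-1)^{r-1}h^{(-2r)}$. By Favard's inequality, the series converges uniformly and $\|\Phi\|_\infty\le\sec\delta-1$. The function $\Phi$ is odd and solves $\Phi''+\Phi=h$, with $\Phi'$ absolutely continuous. Variation of constants gives
$$\Phi(a\pm\delta)=\Phi(a)\cos\delta\pm\Phi'(a)\sin\delta+\int_0^\delta\sin(\delta-t)\,h(a\pm t)\,dt.$$
Choosing the sign so that the first two terms on the right do not cancel, we obtain
$$|\Phi(a)|\cos\delta+|\Phi'(a)|\sin\delta\le(\sec\delta-1)+(1-\cos\delta)=\sin\delta\tan\delta.$$
The integral in (10) equals $\Phi'(a)\sin a-\Phi(a)\cos a$. Since $|\cot a|\le\cot\delta$, its absolute value is at most
$$\sin a\,\big(|\Phi'(a)|+|\Phi(a)|\cot\delta\big)\le\sin a\,\tan\delta.\qquad\square$$

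## E. Proof of Lemma 4

### E.1 The case $\ell\le K$

Set
$$\kappa=(\ell/K)^{1/3}\le1,\qquad\xi=\kappa^{3/2},\qquad h=\frac\pi{\sqrt{K\ell}}\le\frac\pi\ell.$$
These choices give $\pi\xi/h=nv\xi^2=\ell$. Let $g$ be the probability density on $\mathbb R$ with
$$g(t)\propto e^{(1-\alpha)t}(1+e^{t/\kappa})^{-\kappa}.$$
Let $G$ be its distribution function and $t_\alpha=G^{-1}(\alpha)$. Under $g$, the variable $\beta=e^{t/\kappa}/(1+e^{t/\kappa})$ has law $\mathrm{Beta}(\kappa(1-\alpha),\kappa\alpha)$, so
$$\mathbf E\beta=1-\alpha,\qquad\mathrm{Var}\,\beta=\frac v{1+\kappa},\qquad\mathbf E[\beta(1-\beta)]=\frac{\kappa v}{1+\kappa}.$$

*Three properties of $g$.* We show that
$$g(t_\alpha)\ge4^{-\kappa}v,\qquad\int|g''|\le2v,\qquad\int\frac{|g(t+i\xi)|^2}{g(t)}\,dt\le1+v\xi^2.\tag{11}$$

For the first, compare $g$ with the density $g_0(t)=v\min\{e^{(1-\alpha)t},e^{-\alpha t}\}$. The ratio $g/g_0$ is proportional to $(1+e^{-|t|/\kappa})^{-\kappa}\in[2^{-\kappa},1]$. Both densities integrate to one, so $2^{-\kappa}\le g/g_0\le2^\kappa$. The distribution function $G_0$ of $g_0$ satisfies $g_0=\min\{(1-\alpha)G_0,\alpha(1-G_0)\}$. At $t_\alpha$ we have $G_0\ge2^{-\kappa}\alpha$ and $1-G_0\ge2^{-\kappa}(1-\alpha)$, and the bound follows.

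For the second, $g''/g=(1-\alpha-\beta)^2-\beta(1-\beta)/\kappa$. Each of these two terms has mean $v/(1+\kappa)$.

For the third, $g$ is holomorphic in the strip $|\mathrm{Im}\,t|<\pi\kappa$. For real $t$ and $|\varphi|<\pi$,
$$\frac{|g(t+i\kappa\varphi)|^2}{g(t)^2}=\big(1-4\beta(1-\beta)\sin^2(\varphi/2)\big)^{-\kappa}.\tag{12}$$
Take $\varphi=\xi/\kappa$, and put $x=\beta(1-\beta)\xi^2/\kappa^2\le\kappa/4$. The right side of (12) is at most
$$(1-x)^{-\kappa}\le1+\frac{\kappa x}{1-x}\le1+\kappa(1+\kappa)x,$$
and the last expression has mean $1+v\xi^2$.

*The profiles.* Let $\omega=1$ on $(t_\alpha-h,t_\alpha]+2h\mathbb Z$ and $\omega=-1$ elsewhere. Define
$$\eta_\pm(u)=\frac{1\pm\omega(G^{-1}(u))}2.$$
Let $\omega_1,\omega_2$ be the first and second mean-zero periodic antiderivatives of $\omega$. Then $\omega_1(t_\alpha)=h/2$, $\omega_2(t_\alpha)=0$ and $|\omega_2|\le h^2/8$. Two integrations by parts and (11) give
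$$\int_0^\alpha(\eta_+-\eta_-)=\int_{-\infty}^{t_\alpha}\omega g=\frac h2g(t_\alpha)+\int_{-\infty}^{t_\alpha}\omega_2g''\ge\frac{vh}2\Big(4^{-\kappa}-\frac h2\Big).$$
Since $vh/\alpha=\pi\rho/\sqrt\ell$, this proves the second bound on $\Delta$. It implies the first, because $\ell\ge16$.

*The Hellinger distance.* For $y\in\{0,1\}^n$, let $A_y$ be the set of $t\in\mathbb R^n$ for which the labels $(1+\omega(t_j))/2$, read in increasing order of $t_j$, form $y$. Put
$$q_s(t)=\prod_{j=1}^ng(t_j+s),\qquad F_y(s)=\int_{A_y}q_s(t)\,dt.$$
Translating all coordinates by $h$ preserves their order and flips every label. Therefore $F_y$ has period $2h$, and
$$F_y(0)=W^n_{\eta_+}(y),\qquad F_y(h)=W^n_{\eta_-}(y).$$
By (12), $|q_s|\le2^{n/2}q_{\mathrm{Re}\,s}$ for $|\mathrm{Im}\,s|<\pi\kappa/2$. Fubini's and Morera's theorems show that $F_y$ is holomorphic in this strip, which contains the lines $\mathrm{Im}\,s=\pm\xi$.

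Expand $F_y(s)=\sum_{r\in\mathbb Z}a_r(y)e^{i\pi rs/h}$. The constant term $a_0$ is a probability vector with positive entries. Shift the contour defining $a_r$ to $\mathrm{Im}\,s=-\xi\,\mathrm{sign}(r)$ and use $|q_{s-i\xi}|=|q_{s+i\xi}|$. For $r\ne0$ this gives
$$|a_r(y)|\le\frac{e^{-|r|\ell}}{2h}\int_0^{2h}\!\!\int_{A_y}|q_{s+i\xi}|\,dt\,ds.$$
By Cauchy–Schwarz,
$$\frac{|a_r(y)|^2}{a_0(y)}\le\frac{e^{-2|r|\ell}}{2h}\int_0^{2h}\!\!\int_{A_y}\frac{|q_{s+i\xi}|^2}{q_s}\,dt\,ds.$$
The sets $A_y$ partition $\mathbb R^n$, so after summing over $y$ the inner integral factorizes. By (11),
$$\sum_y\frac{|a_r(y)|^2}{a_0(y)}\le e^{-2|r|\ell}(1+v\xi^2)^n\le e^{\ell-2|r|\ell}.$$
For every real $s$, the triangle inequality now yields
$$H(F(s),a_0)\le\Big(\sum_y\frac{(F_y(s)-a_0(y))^2}{a_0(y)}\Big)^{1/2}\le\sum_{r\ne0}e^{\ell/2-|r|\ell}=\frac1{\sinh(\ell/2)}.$$
Taking $s=0$ and $s=h$ gives $H(W^n_{\eta_+},W^n_{\eta_-})\le2/\sinh(\ell/2)\le5e^{-\ell/2}$.

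### E.2 The case $\ell>K$

First suppose that $\alpha\le1/2$. Put $\ell'=\min\{n,\ell\}$, and apply Lemma 2 with
$$\gamma=\min\{1,4\ell'/n\},\qquad N=\lceil30\ell'\rceil.$$
Since $k\le2K\le2\ell'$, we have $\alpha\le\gamma/2$.

If $\ell\ge n$, then $N>n$ and the two laws coincide. Otherwise their total variation distance is at most $(en\gamma/N)^N\le e^{-N}\le e^{-\ell}$. In both cases $H\le\sqrt2\,e^{-\ell/2}$.

Next, $\gamma/\alpha\le4\ell'$, which gives $\pi\gamma/2N\le\frac12\sqrt{\alpha\gamma/2}$. Using $\gamma\ge\ell'/n$, we conclude that
$$\Big|\int_0^\alpha(\eta_+-\eta_-)\Big|\ge\frac\pi{4N}\sqrt{\frac{\alpha\gamma}2}\ge c\sqrt{\frac v{n\ell'}}.$$
Dividing by $\alpha$ gives $\Delta\ge c\rho/\sqrt{\ell'}$.

For $\alpha>1/2$, construct the pair for $1-\alpha$ and reflect it by $u\mapsto1-u$. This reverses the lists and preserves $H$. The two profiles have equal total integrals, so the lower bound $c\sqrt{v/(n\ell')}$ is preserved as well. $\square$

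## F. Proof of Lemma 5

Write $p=p_D$.

*Step 1: reduction to the increments of the weights.* Let $\bar w=\frac1n\sum_jw_j=\int_0^1p$. By Lemma 3, $|\bar w|\le\alpha+\sqrt v$. Summation by parts gives
$$\sum_jw_jY_j=\bar wS_n+\sum_{j=1}^{n-1}(w_j-w_{j+1})\Big(S_j-\frac jnS_n\Big).$$
We have $\mathrm{sd}(S_n)\le\sqrt n/2$. The example in Section 2 gives $\mathrm{sd}(S_j)\le\sqrt j$ and, by symmetry, $\mathrm{sd}(S_n-S_j)\le\sqrt{n-j}$. Hence $S_j-\frac jnS_n=\frac{n-j}nS_j-\frac jn(S_n-S_j)$ has standard deviation at most $2\sqrt{j(n-j)/n}$, and
$$\mathrm{sd}(T_p)\le\frac1{2\sqrt n}+\frac\rho2+\frac{2\Sigma}{\alpha n},\qquad\Sigma=\sum_{j=1}^{n-1}|w_{j+1}-w_j|\sqrt{\frac{j(n-j)}n}.\tag{13}$$

*Step 2: a complex integral for $\Sigma$.* With $b_j(u)=\binom{n-2}{j-1}u^{j-1}(1-u)^{n-1-j}$, we have
$$p'=(n-1)\sum_{j=1}^{n-1}(w_{j+1}-w_j)b_j.$$
For $r\in(0,1)$ and $|\varphi|<\pi$, put $\zeta=1-r+re^{i\varphi}$ and $u=re^{i\varphi}/\zeta$. Then $\zeta^{n-2}b_j(u)=b_j(r)e^{i(j-1)\varphi}$. Extracting a Fourier coefficient gives
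$$(n-1)|w_{j+1}-w_j|\,b_j(r)\le\frac1{2\pi}\int_{-\pi}^\pi|\zeta|^{n-2}|p'(u)|\,d\varphi.$$
When $\frac{j-1}{n-1}<r<\frac j{n-1}$, the integer $j-1$ is a mode of $\mathrm{Bin}(n-2,r)$. Chebyshev's inequality then gives $b_j(r)\ge c(1+nr(1-r))^{-1/2}$. On the same interval, $j(n-j)/n\le1+nr(1-r)$. Integrating over these intervals and summing,
$$\Sigma\le C\int_0^1\!\!\int_{-\pi}^\pi\big(1+nr(1-r)\big)|\zeta|^{n-2}|p'(u)|\,d\varphi\,dr.$$
Substitute $u=\sin^2(\theta/2)$, where $\theta=s+it$, $0<s<\pi$ and $t\in\mathbb R$. This is a bijective change of variables, with $\log\frac r{1-r}+i\varphi=2\log\tan(\theta/2)$. The right side has derivative $2/\sin\theta$, and we find
$$\frac1{|\zeta|}=|u|+|1-u|=\cosh t,\qquad r(1-r)=\frac{|\sin\theta|^2}{4\cosh^2t},\qquad dr\,d\varphi=\frac{ds\,dt}{\cosh^2t}.$$
Let $Q(\theta)=p'(\sin^2(\theta/2))$. Both $Q$ and $Q\sin^2$ are trigonometric polynomials of degree at most $D$. By the third inequality in (8),
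$$\Sigma\le C\big(\|Q\|_1+n\|Q\sin^2\|_1\big)\int_{\mathbb R}\frac{e^{D|t|}}{\cosh^nt}\,dt.\tag{14}$$

*Step 3: the norms of $Q$.* We show that
$$\|Q\sin^2\|_1\le C\sqrt v,\qquad\|Q\|_1\le CD^2\sqrt v.\tag{15}$$
Replacing $p(u)$ by $1-p(1-u)$ and $\alpha$ by $1-\alpha$ if necessary, we may assume that $\alpha=\sin^2(a/2)$ with $a\le\pi/2$. Then $a\le\pi\sqrt v$. Let $P(\theta)=p(\sin^2(\theta/2))$, and let $\chi$ be the periodic indicator of $[-a,a]$. Lemma 3 gives $\|(P-\chi)\sin\|_1\le C\sqrt v/D$.

For a small universal $c$, the second inequality in (8) shows that every trigonometric polynomial $A$ of degree at most $D$ satisfies
$$\|A\|_1\le2\int_{|\sin\theta|\ge c/D}|A|\le CD\|A\sin\|_1.\tag{16}$$
The first half of (16) gives $\|P\|_1\le2\|\chi\|_1+CD\|(P-\chi)\sin\|_1\le C\sqrt v$.

Now take $A=P\sin$. The function $\chi\sin$ has total variation $4\sin a=8\sqrt v$ over a period, so $\|A(\cdot+1/D)-A\|_1\le C\sqrt v/D$. By Taylor's formula and Bernstein's inequality,
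$$\|A'\|_1\le D\|A(\cdot+1/D)-A\|_1+\frac{\|A''\|_1}{2D}\le C\sqrt v+\frac12\|A'\|_1.$$
Since $A'=\frac12Q\sin^2+P\cos$, the first bound in (15) follows. Two applications of (16) give the second.

*Step 4: the remaining integral.* For $0\le x\le1$,
$$\sup_t\,(xt-\log\cosh t)=\frac12\sum_{j\ge1}\frac{x^{2j}}{j(2j-1)}\le\frac{x^2+x^4}2.$$
Recall that $1\le\lambda\le n/4$, and put $n'=n-n/(2\lambda)$. Then $n'\ge n/2\ge D$, so
$$\sup_t\frac{e^{D|t|}}{\cosh^{n'}t}\le\exp\Big(\frac{D^2}{2n'}+\frac{D^4}{2n'^3}\Big)\le\exp\Big(\frac{\lambda+1}2+\frac{4\lambda^2}n\Big).$$
Also $\int_{\mathbb R}(\cosh t)^{-n/(2\lambda)}dt\le C\sqrt{\lambda/n}$, because $n/(2\lambda)\ge2$. Combining these bounds with (14) and (15),
$$\Sigma\le C\sqrt{nv}\,\lambda^{3/2}\exp\Big(\frac\lambda2+\frac{4\lambda^2}n\Big).$$
Since $\sqrt{nv}/(\alpha n)=\rho$, substituting in (13) proves the lemma. $\square$
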